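# The Compatibility Score Can Reject True Causal Statements with Probability Exponentially Close to One

Claude

*Autonomous unpublished manuscript*

## Abstract

Jahn and Janzing (2026) propose to reject a list of linear bivariate causal statements when its compatibility score is negative. They prove that the true list has positive expected score when the causal coefficients are independent and centered. We determine how far this guarantee can be turned into a bound on probability. For independent symmetric coefficients on $n$ variables, the worst-case probability that the true list has nonnegative unstandardized score is $e^{-\Theta(n)}$. For graphs of depth at most $d$, it is $e^{-\Theta(d)}$. Our example has in-degree three, unit noise variances, one arbitrarily weakly confounded pair of noise variables, and iid edge coefficients with a fixed density. For the standardized score, even the guarantee in expectation fails: for every nondegenerate centered sub-Gaussian coefficient law, including the standard normal law, suitable noise covariances make the true list fail with probability $1-e^{-\Omega(n)}$. Finally, we give a scale-invariant score whose false rejection probability is controlled in every dimension under independent symmetric mechanisms.

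## 1. Introduction

A method for falsifying causal statements is useful only if it rarely falsifies correct ones. When no ground truth is available, users cannot check this property themselves and must rely on theory. Existing methods compare a causal graph with data (Eulig et al., 2025), or compare the outputs of an algorithm across subsets of variables (Faller et al., 2024). Jahn and Janzing (2026) consider a list of pairwise linear causal effects, such as an expert or a language model might supply. An acyclic list determines a multivariate linear model. Their *confounding postulate* says that a generic true model has no more confounding than its bivariate marginals, and their *compatibility score* is the difference between the two amounts.

They support the postulate with simulations and with a theorem: for random models with independent centered coefficients, the true list has positive expected score. Near-cancellations of individual paths are known to be common (Uhler et al., 2013), but Jahn and Janzing argue that reversing the global inequality in a large model takes much more tuning. This suggests that their theorem should extend to a statement with high probability, at least for symmetric coefficients.

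We first show that it does not extend. We construct a sparse graph on which iid symmetric coefficients violate the postulate by an exponential factor, with probability exponentially close to one. We choose the graph and the coefficient law, but no coefficient is adjusted to another or to the noise. The cause is that the multivariate confounding measure can keep growing after the influence of a confounder has died out. A lower bound shows that, for the unstandardized score, the example is the worst possible up to the constant in the exponent.

Second, we study the standardized score, which is the version recommended in practice. Standardization is known to change the behavior of causal discovery methods on random models (Reisach et al., 2021). Here it can make the expected score negative, already for three variables with standard normal coefficients. We then show that a different confounding measure gives a valid test. Using a symmetry of the mechanisms as a null hypothesis follows Zscheischler et al. (2011) and Besserve et al. (2018), and our tail bound uses the argument of de la Peña (1999).

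## 2. False Rejection by the Compatibility Score

### 2.1. Linear Models and Confounding Measures

Let $\mathbf X=\Gamma\mathbf X+\mathbf N$, where $\Gamma\in\mathbb R^{n\times n}$ is strictly lower-triangular and $\mathbf N$ is centered Gaussian with covariance $\Omega\succ0$. The true bivariate statements are the total effects $A=(I-\Gamma)^{-1}$. The covariance of $\mathbf X$ is $\Sigma=A\Omega A^\top$, and we write $\sigma_i^2=\Sigma_{ii}$.

For a directed path $P$, possibly of length zero, let $\Gamma^P$ be the product of its coefficients. For $i<j$, expand $\Sigma_{ij}$ over pairs of paths ending in $i$ and $j$, and group the pairs by their last common vertex, if any. This gives the rule of Wright (1934):

$$\Sigma_{ij}=A_{ji}\Sigma_{ii}+B_{ij}+\varepsilon_{ij},$$

$$B_{ij}=\sum_{k<i}\Sigma_{kk}\sum_{\substack{P:k\leadsto i,\;P':k\leadsto j\\P\cap P'=\{k\}}}\Gamma^P\Gamma^{P'},\qquad 
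\varepsilon_{ij}=\sum_{\ell\ne m}\Omega_{\ell m}\sum_{\substack{Q:\ell\leadsto i,\;Q':m\leadsto j\\Q\cap Q'=\emptyset}}\Gamma^Q\Gamma^{Q'}.\tag{1}$$

Intersections refer to vertex sets. Put $r_{ij}=\Sigma_{ij}-A_{ji}\Sigma_{ii}=B_{ij}+\varepsilon_{ij}$.

**Definition 2.1** (compatibility score; Jahn and Janzing, 2026). Set

$$\mathcal C^{\rm biv}=\sum_{i<j}r_{ij}^2,\qquad \mathcal C^{\rm mult}=\sum_{i<j}\varepsilon_{ij}^2,\qquad \operatorname{comp}=\mathcal C^{\rm biv}-\mathcal C^{\rm mult}.$$

The *standardized* versions are computed after rescaling all variables to unit variance, which divides each $(i,j)$ term by $\sigma_i^2\sigma_j^2$. We denote the standardized score by $\operatorname{comp}^\circ$.

Unless stated otherwise, scores are evaluated at the true list and the exact covariance matrix.

### 2.2. Random Causal Models

**Definition 2.2.** An *ensemble* is a distribution of $(\Gamma,\Omega)$ under which $\Omega$ and the entries of $\Gamma$ are mutually independent and $\mathbb E\Gamma=0$. It is

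1. *symmetric* if each $\Gamma_{ji}$ has the same law as $-\Gamma_{ji}$;
2. *nondegenerate* if $\operatorname{Var}(\Gamma_{ji})>0$ for all $i<j$.

Its *depth* is the largest number of edges on a directed path none of whose coefficients vanishes almost surely.

Theorem 2.9 of Jahn and Janzing (2026) states that $\mathbb E[\operatorname{comp}]>0$ for nondegenerate ensembles with $n\ge3$.

Without symmetry, no probability bound can follow. Their Figure 1 gives a model with three nonzero coefficients and negative score. Keep its $\Omega$, and replace each coefficient $g$ by a variable that equals $g$ with probability $1-\eta$ and $-g(1-\eta)/\eta$ otherwise. The score is then negative with probability at least $1-3\eta$. Symmetry rules out this way of hiding a tuned model in an ensemble.

### 2.3. Ladder Models

A *block* is a directed acyclic graph with two sources, its *inputs*, and two sinks, its *outputs*. Given its coefficients, let $G$ be the $2\times2$ matrix of total effects from inputs to outputs. Let $D$ be the sum of $\Gamma^Q\Gamma^{Q'}$ over all unordered pairs of vertex-disjoint paths from the inputs to the outputs.

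**Definition 2.3** (ladder). Fix a block, a law $\mu$, and $0<|\rho|<1$. The *ladder of length $L$* consists of $L$ copies of the block, with the outputs of each copy serving as the inputs of the next. Its edge coefficients are iid with law $\mu$. All noise variables have variance one. Those of the first two inputs have correlation $\rho$, and all other noise correlations are zero.

Write $G_t,D_t$ for the quantities of the $t$-th copy. Define

$$T=\max_{0\le s\le t\le L}\ \max_{a,b}\big|(G_t\cdots G_{s+1})_{ab}\big|,$$

where the empty product is the identity. Let $R\ge1$ be the largest $|A_{ji}|$ with $i$ and $j$ in a common copy.

**Lemma 2.4.** *In every ladder, with or without standardization,*

$$\frac{\mathcal C^{\rm mult}}{1+\mathcal C^{\rm biv}}\ \ge\ \frac{(1-|\rho|)\rho^2}{20\,n^5\,(4R^2T)^6}\prod_{t=1}^L D_t^2 .$$

We therefore want a block in which $G$ can vanish while $D$ cannot. If the two ways of matching inputs to outputs were counted with opposite signs, $D$ would equal $\det G$ (Lindström, 1973), and no such block would exist. In (1) they have the same sign.

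**Definition 2.5** (basic block). The *basic block* has two inputs, one hub and two outputs. For $a,b\in\{1,2\}$, it has an edge with coefficient $x_b$ from input $b$ to the hub, an edge $y_a$ from the hub to output $a$, and an edge $z_{ab}$ from input $b$ to output $a$.

Two paths with different inputs and different outputs intersect only if both use the hub. Hence

$$G_{ab}=z_{ab}+y_ax_b,\qquad D=G_{11}G_{22}+G_{12}G_{21}-2x_1x_2y_1y_2.\tag{2}$$

Suppose that the eight coefficients are fair random signs. With probability $1/16$ we have $G=0$, so that nothing upstream of the block affects anything downstream. On the other hand, all entries of $G$ are even, so

$$D\equiv2\pmod 4\quad\text{for every choice of signs.}\tag{3}$$

Thus the influence of the confounder disappears after at most 16 blocks on average, while the covariance attributed to it at least doubles in absolute value in every block.

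### 2.4. Theoretical Analysis

**Rejection of the true statements.** The cancellations need not be exact. Let $U_\delta$ be the uniform law on $[-1-\delta,-1+\delta]\cup[1-\delta,1+\delta]$, with $U_0$ a fair sign.

**Theorem 2.6.** *There is an absolute constant $c>0$ with the following property. Let $0\le\delta\le0.01$ and $0<|\rho|<1$, and let $L$ be sufficiently large in terms of $\rho$. In the ladder of $L$ basic blocks with law $U_\delta$, which has $n=3L+2$ variables, the inequality*

$$\mathcal C^{\rm mult}>e^{0.07L}\,\big(1+\mathcal C^{\rm biv}\big)\tag{4}$$

*holds with probability at least $1-e^{-cL}$, both with and without standardization.*

The proof bounds $D$ through (3), and controls the products of the matrices $G_t$ by a two-state Markov chain. All proofs are in Appendix B.

By (4), both scores are exponentially negative, so lowering the rejection threshold by a polynomial in $n$ does not help. Meanwhile, a false list passes on the same data. If we replace the confounding of the first pair by a causal edge with coefficient $\rho$ and adjust one noise variance, then $\Sigma$ is unchanged and $\mathcal C^{\rm mult}=0$.

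With a larger block, the coefficients only need to lie near $\pm1$ with some positive probability.

**Theorem 2.7.** *Let $\nu$ be a symmetric law with bounded density and finite third absolute moment, and let $0<p<1$. There are a block and constants $\delta,c>0$ such that, for every $0<|\rho|<1$ and all sufficiently large $L$, the ladder with law $(1-p)\nu+pU_\delta$ satisfies (4) with probability at least $1-e^{-cL}$, both with and without standardization.*

In particular, the laws that admit such a ladder are dense in total variation among all symmetric laws with a density.

**Optimality of the rate.** A ladder of basic blocks has depth $2L$. Large depth is necessary for the unstandardized score to fail with high probability.

**Theorem 2.8.** *Every symmetric ensemble of depth at most $d$, on any number of variables, satisfies*

$$\Pr[\operatorname{comp}\ge0]\ \ge\ \tfrac14e^{-8d}.$$

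The proof takes the cross term that Jahn and Janzing show to have mean zero, and views it as a polynomial of degree at most $4d$ in the signs of the coefficients. Together with Theorem 2.6, this determines the worst case.

**Corollary 2.9.** *Let $p_n$ be the infimum of $\Pr[\operatorname{comp}\ge0]$ over symmetric nondegenerate ensembles on $n$ variables. Let $p'_d$ be the infimum over all symmetric ensembles of depth at most $d$. There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and $d$,*

$$\tfrac14e^{-8n}\le p_n\le e^{-cn},\qquad \tfrac14e^{-8d}\le p'_d\le e^{-cd}.$$

## 3. False Rejection by Scale-Invariant Scores

### 3.1. The Standardized Score

Standardization divides by variances that depend on the coefficients. The expectation theorem therefore does not cover $\operatorname{comp}^\circ$, and it cannot be extended to do so.

**Theorem 3.1.** *Let $\mu$ be any centered sub-Gaussian law with positive variance, and let all $\binom n2$ coefficients be iid with law $\mu$.*

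1. *For $n=3$, there is a deterministic $\Omega\succ0$ with $\mathbb E[\operatorname{comp}^\circ]<0$.*
2. *There is $c=c(\mu)>0$ such that, for every sufficiently large $n$, some deterministic $\Omega\succ0$ gives*
$$\Pr[\operatorname{comp}^\circ<-cn]\ge1-e^{-cn}.$$

For three variables, strong confounding occasionally makes two variances small at once, and the standardized multivariate confounding is then very large. For general $n$, widely separated noise scales split the model into nearly independent triples.

Unlike Theorem 2.6, this construction uses ill-conditioned noise covariances. In exchange, it applies to standard normal coefficients, with or without random sparsity. A union of independent triples has depth two, so the proof also shows that Theorem 2.8 has no analogue for $\operatorname{comp}^\circ$.

### 3.2. A Score with Error Control

The quantity $\varepsilon_{ij}$ depends on the coefficients of $X_j$. We can instead measure multivariate confounding by $\operatorname{Cov}(X_i,N_j)$, which in the true model is determined by $\Omega$ and the earlier mechanisms.

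**Definition 3.2** (residual score). Given $\Sigma\succ0$ and any unit lower-triangular list $A$, put $\Gamma=I-A^{-1}$ and

$$u_j=\Big(\frac{\Sigma_{ij}-\sum_{k<j}\Gamma_{jk}\Sigma_{ik}}{\sigma_i}\Big)_{i<j},\qquad w_j=\Big(\frac{\Sigma_{ij}-A_{ji}\Sigma_{ii}}{\sigma_i}\Big)_{i<j}.$$

The *residual score* is

$$S=\sum_{j:\,u_j\ne0}\left(\frac{\|w_j\|^2}{\|u_j\|^2}-1\right).$$

This score compares bivariate with multivariate confounding for one effect variable at a time. It is unchanged when the variables are rescaled.

**Theorem 3.3.** *Suppose that $\Omega$ and the rows of $\Gamma$ are mutually independent, and that each row has the same law as its negative. Then the true list satisfies $\mathbb E[e^{-S/2}]\le1$. In particular, for every $n$ and $0<\alpha<1$,*

$$\Pr\big[S\le-2\log(1/\alpha)\big]\le\alpha .$$

The theorem covers every symmetric ensemble. The test also detects the mistake that motivates the confounding postulate. Let $\Sigma$ have unit diagonal and all other entries equal to $\rho\in(0,1)$. Suppose that the list reports every correlation as a causal effect, so that all $w_j$ vanish. If $u_j=0$, then row $j$ of $\Gamma$ consists of the regression coefficients $\rho/(1+(j-2)\rho)$. For $j\ge3$, this contradicts $\Gamma_{j,j-1}=A_{j,j-1}=\rho$. Hence $S=-(n-2)$, and the list is rejected at level $0.05$ once $n\ge8$.

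## 4. Discussion

Independence and symmetry of the coefficients guarantee only an exponentially small probability that true statements have nonnegative compatibility score. This is consistent with the theorem of Jahn and Janzing, because rare draws with very large scores keep the expectation positive. It is also consistent with their simulations, which use different ensembles. It shows that reading a negative score as falsification requires further assumptions on the graph, the coefficient law or the noise.

Several questions remain open. We have not determined the constants in the exponents of Corollary 2.9. We do not know whether the *unstandardized* score can be negative with probability tending to one for exactly Gaussian coefficients. For the residual score, we have proved validity at the exact covariance matrix, but have not studied its general power or its behavior under sampling error.

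## Impact Statement

Compatibility scores have been proposed for filtering causal claims made by people and by language models. Our examples show that such a filter can discard correct claims while keeping incorrect ones. They are worst-case constructions and do not estimate how often this happens in applications.

## A. Additional Background

Logarithms are natural, and matrix norms are operator norms. A law is *sub-Gaussian* if $\mathbb Ee^{\theta\xi^2}<\infty$ for some $\theta>0$. Besides the Azuma–Hoeffding inequality and the Berry–Esseen theorem, we use three facts.

**Fact A.1** (O'Donnell, 2014, Theorem 9.24). If $f:\{-1,1\}^m\to\mathbb R$ is nonconstant and has degree at most $k$, then $\Pr[f>\mathbb Ef]\ge\frac14e^{-2k}$ under the uniform distribution.

**Fact A.2.** If $Y$ is integrable, $\mathbb EY<0$, and $\mathbb Ee^{\theta Y}<\infty$ for some $\theta>0$, then $\mathbb Ee^{qY}<1$ for some $q>0$. Indeed, the right derivative of $q\mapsto\mathbb Ee^{qY}$ at zero is $\mathbb EY$.

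**Fact A.3.** For fixed $\Omega\succ0$, both $\operatorname{comp}$ and $\operatorname{comp}^\circ$ are continuous in $\Gamma$. Hence, if $\Gamma^{(k)}\to\Gamma$ almost surely, Fatou's lemma gives, for either score and every $t$,

$$\liminf_k\Pr[\text{score}(\Gamma^{(k)})<t]\ge\Pr[\text{score}(\Gamma)<t].$$

## B. Proofs

### Proof of Lemma 2.4

Call the outputs of copy $t$ *pair $t$*, and call the first two inputs pair $0$. A path from pair $0$ to pair $L$ meets every pair in exactly one vertex. Two disjoint such paths therefore split into two disjoint paths within each copy, and any choice of disjoint paths in the copies can be concatenated. By (1), the value of $\varepsilon_{ij}$ on pair $L$ is

$$\varepsilon_*=\rho\prod_{t=1}^LD_t .$$

Let $M=\max_{i,j}|A_{ji}|\ge1$. If $i$ lies in copy $s$ and $j$ in copy $t>s$, split the paths from $i$ to $j$ at pairs $s$ and $t-1$. This writes $A_{ji}$ as a sum of four terms, each of absolute value at most $R^2T$. Hence $M\le4R^2T$.

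The eigenvalues of $\Omega$ lie in $[1-|\rho|,2]$. For all $i,j$ we therefore have

$$(1-|\rho|)A_{ji}^2\le\sigma_j^2\le2nM^2 .$$

Without standardization, this gives $|r_{ij}|\le4nM^3$. Thus $1+\mathcal C^{\rm biv}\le9n^4M^6$, while $\mathcal C^{\rm mult}\ge\varepsilon_*^2$.

With standardization,

$$\frac{|r_{ij}|}{\sigma_i\sigma_j}\le1+\frac{|A_{ji}|\sigma_i}{\sigma_j}\le\frac{2\sqrt{2n}\,M}{\sqrt{1-|\rho|}}.$$

Thus $1+\mathcal C^{\rm biv}\le5n^3M^2/(1-|\rho|)$, while $\mathcal C^{\rm mult}\ge\varepsilon_*^2/(4n^2M^4)$.

In both cases, the ratio is at least $(1-|\rho|)\varepsilon_*^2/(20n^5M^6)$. ∎

### Proof of Theorem 2.6

**Step 1: the disjoint paths.** Expanding (2) writes $D$ as a sum of two monomials of degree two and four of degree three. Replacing every coefficient by its sign changes $D$ by at most $2(1.01^2-1)+4(1.01^3-1)<0.162$. By (3),

$$|D|\ge1.838\quad\text{whenever all eight absolute values lie in }[0.99,1.01].\tag{5}$$

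Hence $\prod_tD_t^2\ge e^{1.215L}$. Also $R\le3$. It suffices to show that

$$\Pr[T^2>e^{0.38L}]\le e^{-cL}\tag{6}$$

for large $L$. Outside this event, Lemma 2.4 bounds the ratio below by $e^{0.075L}/n^5$ times a positive constant depending on $\rho$, which implies (4).

**Step 2: reduction to nonnegative matrices.** In each block, put $s_{ab}=\operatorname{sgn}(z_{ab}y_ax_b)$. These are independent fair signs. They are independent of the signs of $x,y$ and of all absolute values. Let $\mathcal F$ be generated by the $s_{ab}$ of all blocks. Since

$$G_{ab}=\operatorname{sgn}(y_a)\operatorname{sgn}(x_b)\big(|y_ax_b|+s_{ab}|z_{ab}|\big),$$

and each coefficient's absolute value has mean $1$ and variance $\delta^2/3$, we get

$$\mathbb E[G_{a1}G_{a2}\mid\mathcal F]=0,\qquad \mathbb E[G_{ab}^2\mid\mathcal F]=(1+s_{ab})^2+\delta^2+\delta^4/9\le4.001\,H_{ab}.$$

Here $H_{ab}=1$ if $s_{ab}=1$, and $H_{ab}=\eta:=2.5\cdot10^{-5}$ otherwise. The blocks are independent given $\mathcal F$, and the cross terms vanish. Induction on $t$ therefore yields

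$$\mathbb E\big[(G_t\cdots G_{s+1})_{ab}^2\mid\mathcal F\big]\le4.001^{\,t-s}\,(H_t\cdots H_{s+1})_{ab}.\tag{7}$$

The entries of the matrices $H_t$ are iid and uniform on $\{1,\eta\}$.

**Step 3: a dominating Markov chain.** We construct numbers $m_k>0$ and vectors $e_k$ such that, coordinatewise,

$$H_k\cdots H_1(1,1)^\top\le m_ke_k .$$

The state $e_k$ is either *wide*, meaning $(1,1)^\top$, or *narrow*, meaning $(1,10\eta)^\top$ or $(10\eta,1)^\top$. Start in the wide state with $m_0=1$. At each step, we choose $\lambda=m_{k+1}/m_k$ and $e_{k+1}$ so that $H_{k+1}e_k\le\lambda e_{k+1}$.

*From the wide state,* let $\lambda$ be the largest row sum of $H_{k+1}$. If exactly one row equals $(\eta,\eta)$, move to the narrow state that is small in that coordinate. This has probability $3/8$. Otherwise stay wide. We have

$$\mathbb E\log\lambda=\tfrac7{16}\log2+\tfrac12\log(1+\eta)+\tfrac1{16}\log(2\eta)<-0.315 .$$

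*From a narrow state,* say $(1,10\eta)^\top$, coordinate $a$ of $H_{k+1}e_k$ is at most $1.1$ if $(H_{k+1})_{a1}=1$, and at most $11\eta$ otherwise. We can therefore use the following transitions.

| Ones in the first column | Probability | $\lambda$ | New state |
|---|---|---|---|
| two | $1/4$ | $1.1$ | wide |
| one | $1/2$ | $1.1$ | narrow |
| none | $1/4$ | $11\eta$ | wide |

In this case, $\mathbb E\log\lambda=\log1.1+\frac14\log(10\eta)<-1.978$.

Put $\Phi_k=\log m_k+1.9\cdot\mathbf 1\{e_k\text{ is wide}\}$. Its increments are bounded by an absolute constant. Their conditional means are at most

$$-0.315-\tfrac38\cdot1.9\quad\text{(wide)},\qquad -1.978+\tfrac12\cdot1.9\quad\text{(narrow)}.$$

Both values are below $-1.027$. Since $\log4.001<1.387$, we obtain

$$\log(4.001^km_k)\le1.9+0.36k+\Delta_k,$$

where $\Delta_k$ is a martingale with bounded increments and $\Delta_0=0$. By Azuma–Hoeffding, there is an absolute $c'>0$ such that, for large $L$ and each $k\le L$,

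$$\Pr[4.001^km_k>e^{0.37L}]\le e^{-c'L}.$$

**Step 4: conclusion.** Fix $s,t,a,b$. By Step 3, the right side of (7) is at most $e^{0.37L}$, except with probability $e^{-c'L}$. Markov's inequality conditional on $\mathcal F$ gives

$$\Pr\big[(G_t\cdots G_{s+1})_{ab}^2>e^{0.38L}\big]\le e^{-c'L}+e^{-0.01L}.$$

A union bound over at most $4(L+1)^2$ choices proves (6). ∎

### Proof of Theorem 2.7

Let $W$ be odd. Extend the basic block by joining each of its two outputs to its own new output through $W$ parallel paths of length two. The new block has

$$G'=\operatorname{diag}(g_1,g_2)\,G,\qquad D'=g_1g_2D,$$

where $g_1,g_2$ are independent sums of $W$ products of two coefficients. We will choose $W$ first and then $\delta$, always with $0<\delta\le\min\{0.01,1/(6W)\}$. Each coefficient carries a label recording whether it was drawn from $\nu$ or from $U_\delta$.

**Step 1: a negative moment bound.** Let $\xi\sim\nu$, with density at most $K$. For every event $E$, every real $b$ and every $t>0$,

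$$\mathbb E\big[|\xi+b|^{-1/2}\mathbf 1_E\big]\le4K\sqrt t+\Pr[E]/\sqrt t .$$

Optimizing over $t$ gives the bound $4\sqrt{K\Pr[E]}$. For $|b|\le1$, apply this with $E$ the whole space. For $|b|>1$, apply it with $E=\{|\xi|>|b|/2\}$, which has probability at most $2\mathbb E|\xi|/|b|$, and use $|\xi+b|\ge|b|/2$ outside $E$. After rescaling, we obtain $C=C(\nu)\ge1$ with

$$\mathbb E|a\xi+b|^{-1/2}\le C(|a|+|b|)^{-1/2}\quad\text{for all }a,b.\tag{8}$$

**Step 2: choice of $W$.** Condition on the labels and on the coefficients drawn from $U_\delta$. The polynomial $D$ is affine in each coefficient. By (8), integrating out a coefficient drawn from $\nu$ gives at most $C$ times the value obtained by setting it to $1$. Doing this for each such coefficient and applying (5) gives $\mathbb E|D|^{-1/2}\le C^8$.

Now consider $g=g_1$, again conditional on the labels. If all its coefficients come from $U_\delta$, then $g$ is within $3W\delta\le1/2$ of an odd integer. Otherwise $g=\xi\xi'+b$, where $\xi\sim\nu$ is independent of $(\xi',b)$ and $\xi'$ is another coefficient. Then (8) gives $\mathbb E|g|^{-1/2}\le C\,\mathbb E|\xi'|^{-1/2}$. In both cases, $\mathbb E|g|^{-1/2}\le2C^2$. By Cauchy–Schwarz, for every $t>0$,

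$$\mathbb E|g|^{-1/4}\le t^{-1/4}+\sqrt{2C^2\Pr[|g|\le t]} .$$

The summands of $g$ are iid and centered. Their variance is bounded below and their third absolute moment is bounded above, uniformly in $\delta$. By Berry–Esseen, $\Pr[|g|\le t]\to0$ as $W\to\infty$ for each fixed $t$, uniformly in $\delta$. We can thus fix $W$ so that, for all permitted $\delta$,

$$\mathbb E|D'|^{-1/4}\le C^4\big(\mathbb E|g|^{-1/4}\big)^2\le\tfrac12 .$$

Markov's inequality gives

$$\Pr\Big[\prod_t|D'_t|<2^L\Big]\le2^{-3L/4}.\tag{9}$$

**Step 3: choice of $\delta$.** Let $E$ be the event that all eight coefficients of the basic block come from $U_\delta$ and that $z_{ab}y_ax_b<0$ for all $a,b$. It has probability $p^8/16$. On $E$, all entries of $G$ have absolute value at most $4\delta$, so $\|G\|\le8\delta$. Hence $\|G'\|\le e^Y$, where

$$Y=\log\big[(1+|g_1|+|g_2|)(1+\|G\|)\big]+\mathbf 1_E\log(8\delta).$$

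The expression in square brackets has expectation bounded uniformly in $\delta$. Therefore $\mathbb Ee^Y<\infty$, and we can fix $\delta$ so small that $\mathbb EY<0$. Fact A.2 gives $q>0$ with $\mathbb E\|G'\|^q<1$. By submultiplicativity, independence and a union bound,

$$\Pr[T>e^{L/10}]\le(L+1)^2e^{-qL/10}.$$

Total effects within a block are integrable, so $\Pr[R>e^{L/20}]=O(Le^{-L/20})$.

Outside these two events and the event in (9), we have $(R^2T)^6\le e^{1.2L}$ and $\prod_t(D'_t)^2\ge e^{1.38L}$. Since $n=O(L)$, Lemma 2.4 gives (4) for large $L$. ∎

### Proof of Theorem 2.8

Condition on $\Omega$ and on the absolute values of the coefficients. The signs of the nonzero coefficients remain independent and fair. We have

$$\operatorname{comp}=\sum_{i<j}B_{ij}^2+2f,\qquad f=\sum_{i<j}B_{ij}\varepsilon_{ij}.$$

Expand $f$ using (1), and expand each $\Sigma_{kk}$ over pairs of paths $V,V'$ ending in $k$. Each resulting term is a constant times

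$$\Gamma^V\Gamma^{V'}\Gamma^P\Gamma^{P'}\Gamma^Q\Gamma^{Q'} .$$

The concatenations $VP$ and $V'P'$ are directed paths. So a nonzero term is a product over four paths with at most $d$ edges each, and $f$ has degree at most $4d$ in the signs.

Next, we use the observation of Jahn and Janzing that some edge occurs only once in each term. The paths $P$ and $P'$ leave $k$ through two different edges. The paths $V$ and $V'$ use no edge leaving $k$. The disjoint paths $Q$ and $Q'$ together use at most one. Hence some sign occurs exactly once, and $\mathbb Ef=0$.

If $f$ is constant, it is zero and $\operatorname{comp}\ge0$. Otherwise Fact A.1 gives $\Pr[f>0]\ge\frac14e^{-8d}$. Averaging over the conditioning completes the proof. ∎

### Proof of Corollary 2.9

The lower bounds follow from Theorem 2.8, since an ensemble on $n$ variables has depth less than $n$. For the upper bound on $p'_d$, apply Theorem 2.6 with $\rho=1/2$, $\delta=0.01$ and $L=\lfloor d/2\rfloor$.

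For $p_n$, take $L=\lfloor(n-2)/3\rfloor$ instead, and add at most two isolated variables, which do not change the score. Give each absent edge $i\to j$ with $i<j$ an independent coefficient that is uniform on $[-\tau,\tau]$. This ensemble is symmetric and nondegenerate. By Fact A.3, it satisfies $\Pr[\operatorname{comp}\ge0]\le2e^{-cL}$ for sufficiently small $\tau>0$. Decreasing $c$ gives the claim. ∎

### Proof of Theorem 3.1

**Part 1.** We first choose a point $x\ne0$, and write $h(s)=\mu([x-s,x+s])/s$.

- If $\mu$ has a nonzero atom, let $x$ be that atom. Then $h(s)\to\infty$ as $s\to0$.
- Otherwise, take a compact interval of positive mass that avoids zero. Halve it repeatedly, always keeping a closed half of largest mass, and let $x$ be the limit point. Then $h(s)$ is bounded away from zero along the sequence of interval lengths.

In the second case, limits in $s$ are taken along this sequence.

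For independent standard normal variables $\xi_1,\xi_2,\xi_3$, set

$$N_1=\xi_1,\qquad N_2=-x\xi_1+s\xi_2,\qquad N_3=-x\xi_1+s\xi_3 .$$

Their covariance $\Omega_s$ is positive definite. Put $a=\Gamma_{21}-x$, $b=\Gamma_{31}-x$ and $\gamma=\Gamma_{32}$. Then $X_2=a\xi_1+s\xi_2$ and $X_3-\gamma X_2=b\xi_1+s\xi_3$. Consequently,

$$r_{23}=ab,\qquad \varepsilon_{23}=ab-\Gamma_{21}\Gamma_{31}=-x(x+a+b),$$

$$\sigma_2^2=a^2+s^2,\qquad\sigma_3^2=(b+\gamma a)^2+s^2(1+\gamma^2).$$

The pairs $(1,2)$ and $(1,3)$ contribute nothing, because $B_{1j}=0$. The standardized score is therefore $Z=Z_+-Z_-$, where

$$Z_+=\frac{a^2b^2}{\sigma_2^2\sigma_3^2},\qquad Z_-=\frac{x^2(x+a+b)^2}{\sigma_2^2\sigma_3^2}.$$

Both are integrable, since $\sigma_2,\sigma_3\ge s$. By dominated convergence,

$$s^2\,\mathbb EZ_+\le\mathbb E\frac{b^2s^2}{(b+\gamma a)^2+s^2}\ \longrightarrow\ \ell:=\mathbb E\big[b^2\,\mathbf 1\{b+\gamma a=0\}\big]<\infty .$$

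If $\mu$ has no nonzero atom, then $\ell=0$. To see this, note that $b+\gamma a=0$ means $\Gamma_{31}=x-\gamma a$. Given $(\gamma,a)$, this has probability zero unless $\gamma a=x$. Given $a$, the event $\gamma a=x$ also has probability zero, because $x\ne0$.

For $Z_-$, fix $K$ with $\Pr[|\gamma|\le K]\ge1/2$, and let $s\le|x|/4$. The event $\{|a|\le s,\ |b|\le s,\ |\gamma|\le K\}$ has probability at least $s^2h(s)^2/2$. On this event, $|x+a+b|\ge|x|/2$ and $\sigma_2^2\sigma_3^2\le4(1+K)^2s^4$. Hence

$$s^2\,\mathbb EZ_-\ge\frac{x^4\,h(s)^2}{32(1+K)^2}.$$

In the first case, this tends to infinity while $\ell$ is finite. In the second, it is bounded away from zero while $\ell=0$. So $\mathbb EZ<0$ for some $s>0$, which we now fix.

**Part 2.** Since $Z\le b^2/s^2$ and $\mu$ is sub-Gaussian, Fact A.2 gives $q,\kappa>0$ with $\mathbb Ee^{qZ}=e^{-2\kappa}$. For $k=\lfloor n/3\rfloor$ independent copies of $Z$, Markov's inequality yields

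$$\Pr[Z_1+\dots+Z_k\ge-\kappa k/q]\le e^{-\kappa k}.$$

Divide the variables into $k$ consecutive triples, followed by at most two singletons. Let $\Omega$ be block diagonal, with $t$-th block $\Lambda^{2t}\Omega_s$ for a triple and $\Lambda^{2t}$ for a singleton.

Dividing the variables of group $t$ by $\Lambda^t$ leaves $\operatorname{comp}^\circ$ unchanged. After this rescaling, the noise covariance no longer depends on $\Lambda$. Coefficients within a group are unchanged, and those from group $t'$ to group $t>t'$ are multiplied by $\Lambda^{t'-t}$. As $\Lambda\to\infty$, the model converges to a union of independent groups, whose score is $Z_1+\dots+Z_k$. By Fact A.3, some finite $\Lambda$ gives

$$\Pr[\operatorname{comp}^\circ<-\kappa k/q]\ge1-2e^{-\kappa k}.$$

This implies the claim for a sufficiently small $c>0$. ∎

### Proof of Theorem 3.3

Let $\mathcal F_j$ be generated by $\Omega$ and the rows of $\Gamma$ with index less than $j$. For the true list, the entries of $u_j$ are $\operatorname{Cov}(X_i,N_j)/\sigma_i=(A\Omega)_{ij}/\sigma_i$ with $i<j$. So $u_j$ is $\mathcal F_j$-measurable.

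Put $v_j=w_j-u_j$. Since $A_{ji}=\sum_{k<j}\Gamma_{jk}A_{ki}$ for $i<j$, we have

$$(v_j)_i=\frac1{\sigma_i}\sum_{k<j}\Gamma_{jk}\big(\Sigma_{ik}-A_{ki}\Sigma_{ii}\big).$$

This is a linear function of row $j$ with $\mathcal F_j$-measurable coefficients. Hence $v_j$ is symmetric conditional on $\mathcal F_j$.

Let $S_j$ be the $j$-th summand of $S$, with $S_j=0$ if $u_j=0$. If $u_j\ne0$, put $y=\langle u_j,v_j\rangle/\|u_j\|^2$. By Cauchy–Schwarz,

$$S_j=2y+\frac{\|v_j\|^2}{\|u_j\|^2}\ge2y+y^2 .$$

Conditional symmetry and the inequality $\cosh y\le e^{y^2/2}$ give

$$\mathbb E[e^{-S_j/2}\mid\mathcal F_j]\le\mathbb E[e^{-y^2/2}\cosh y\mid\mathcal F_j]\le1 .$$

Each $S_j$ is $\mathcal F_{j+1}$-measurable, so iterated conditioning yields $\mathbb Ee^{-S/2}\le1$. The tail bound follows from Markov's inequality. ∎
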